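# Sharpness-Aware Minimization: Exponential Divergence and Tight Growth Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Unified SAM interpolates between Sharpness-Aware Minimization (SAM, $\lambda=1$) and its unnormalized variant (USAM, $\lambda=0$). Its non-convex guarantee under the Expected Residual condition contains a factor that, at a fixed radius $\rho$, grows exponentially in the training time however small the step size is. We ask whether the loss can really grow in this way, and show that it can for every $\lambda<1$. For arbitrarily small radii, we split a one-dimensional parabola into smooth nonnegative losses with a common minimizer. On this problem SGD converges, SAM stays bounded in mean square, and Unified SAM diverges exponentially, under every non-summable step-size schedule below $1/L$. We then determine the worst-case growth rate for small steps up to absolute constants. For $L$-smooth losses and batches of $\tau$ independent samples, it is $L^5\rho^4(1-\lambda)^4/\tau^2$, against the known upper bound $L^2\rho(1-\lambda)^2/\tau$. The upper bound holds under arbitrary sampling and needs no regularity of the Hessians. The matching lower bound holds for every symmetric sampling.

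## 1 Introduction

We study the finite-sum problem
$$
\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],
$$
where the losses $f_i$ are smooth, bounded below and possibly non-convex. We write $\Delta(x)=f(x)-\inf f$.

SAM (Foret et al., 2021) evaluates each stochastic gradient after a normalized ascent step of length $\rho$. USAM (Andriushchenko & Flammarion, 2022) drops the normalization. Oikonomou & Loizou (2025) combined the two rules into
$$
x^{t+1}=x^t-\gamma_t\, g\Big(x^t+\rho\Big(1-\lambda+\frac{\lambda}{\|g(x^t)\|}\Big)g(x^t)\Big),\tag{Unified SAM}
$$
where $\lambda\in[0,1]$ and both evaluations of the stochastic gradient $g$ use the same sample.

Their analysis replaces bounded variance by the Expected Residual (ER) condition, which lets the variance grow like $2A\Delta(x)$. Their non-convex bound (Proposition 3.6) then multiplies the initial loss by a factor that behaves like
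$$
\exp\big(2AL\gamma^2T\big)\cdot\exp\big(2AL\rho(1-\lambda)^2\,\gamma T\big).\tag{1}
$$

The first exponential is familiar from SGD (Khaled & Richtárik, 2020). It disappears when $\gamma\to0$ with the training time $\gamma T$ fixed. The second survives this limit, and is absent for normalized SAM. If it were real, a descent method with tiny steps and a tiny radius could climb the loss indefinitely. This raises our question:

> *Can the ascent step alone make the training loss grow exponentially, and if so, at what rate?*

**Main Contributions.**

**⋄ The growth is real.** We construct an interpolating problem with $f(x)=\mu x^2/2$ on which the expected USAM step points uphill at every $x\neq0$. For $0<\lambda<1$ the same happens outside a bounded interval (Theorem 3.3).

**⋄ A fourth-order upper bound.** A new Lyapunov function reduces the rate in the second factor of (1) from first to fourth order in $\rho$. It also gains a second power of the batch size (Theorem 3.4).

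**⋄ Tightness across samplings.** For every symmetric sampling we prove a matching lower bound. The sampling enters through a single number $\omega$, which equals $1/\tau$ for $\tau$ independent samples (Theorem 3.6 and Corollary 3.7).

| Work | Noise | Growth rate due to the radius | Matching lower bound? |
|---|---|---|---|
| Andriushchenko & Flammarion (2022); Si & Yun (2023) | Bounded variance | Excluded by assumption | n/a |
| Oikonomou & Loizou (2025) | ER | $O(\omega L^2\rho(1-\lambda)^2)$ | ✗ |
| Standard biased-gradient estimate (Lemma A.2) | ER | $O(\omega L^3\rho^2(1-\lambda)^2)$ | ✗ |
| **Theorems 3.4 and 3.6** | ER | $\Theta(\omega^2L^5\rho^4(1-\lambda)^4)$ | ✓ |

*Table 1: Exponential rates per unit of training time, for $\tau$-nice sampling and small step sizes.*

## 2 The Method and Its Samplings

We use the arbitrary sampling framework of Gower et al. (2019). A sampling is a finitely supported distribution $\mathcal D$ of vectors $v\in\mathbb R^n$ with $\mathbb E v_i=1$. Put $f_v=\frac1n\sum_iv_if_i$ and $g_v=\nabla f_v$. We separate the unnormalized and normalized parts of the radius:
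$$
a=\rho(1-\lambda),\qquad r=\rho\lambda .
$$
With independent $v_t\sim\mathcal D$ and the convention $0/0=0$, the method is
$$
x^{t+1}=x^t-\gamma_t d_{v_t}(x^t),\qquad d_v(x)=g_v\Big(x+a\,g_v(x)+r\frac{g_v(x)}{\|g_v(x)\|}\Big).
$$
The starting point and the step sizes are deterministic. We write $S_T=\sum_{t<T}\gamma_t$ and $Q_T=\sum_{t<T}\gamma_t^2$.

Call $\mathcal D$ *averaging* if $v\ge0$ and $\sum_iv_i=n$ always hold. Call it *symmetric* if it is averaging and invariant under a transitive group of permutations of the indices. Define
$$
\omega=\frac1n\lambda_{\max}\big(\operatorname{Cov}(v)\big).
$$
The following samplings are symmetric.

1. **$\tau$-nice sampling.** The batch is a uniformly random subset of size $\tau$, and $\omega=\frac{n-\tau}{\tau(n-1)}$. The case $\tau=1$ is uniform single-element sampling.
2. **Sampling with replacement.** The batch consists of $\tau$ independent uniform indices, and $\omega=1/\tau$.
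3. **Fixed batches.** The data are split once into at least two equal batches, one of which is drawn uniformly at each step. Here $\omega=1$.

## 3 Stability Analysis

We state the assumption, exhibit divergence on a Polyak–Łojasiewicz (PL) problem, and then give matching bounds on the growth rate. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. All proofs are in the Supplementary Material.

### 3.1 Main Assumption

Let $\sigma(x)^2=\mathbb E\|g_v(x)-\nabla f(x)\|^2$.

**Assumption 3.1.** Every $f_v$ has an $L$-Lipschitz gradient. There are $A,C\ge0$ and $\delta\in[0,L]$ such that, for all $x,y$,
$$
\sigma(x)^2\le2A\Delta(x)+C,\tag{ER}
$$
$$
\mathbb E\big\|g_v(x)-g_v(y)-\nabla f(x)+\nabla f(y)\big\|^2\le\delta^2\|x-y\|^2.\tag{2}
$$

The three-parameter condition $\mathbb E\|g_v\|^2\le2A\Delta+B\|\nabla f\|^2+C$ implies (ER) with $A+L\max\{B-1,0\}$ in place of $A$. Inequality (2) always holds with $\delta=L$, so it adds no restriction. The quantity $\delta^2$ is a version of the Hessian variance of Szlendak et al. (2022).

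**Proposition 3.2.** *Let $\sigma^*=\inf f-\frac1n\sum_i\inf f_i$.*

1. *If each $f_i$ is $L$-smooth and $\mathcal D$ is averaging, then $\omega\le1$, and Assumption 3.1 holds with $A=\omega L$, $\delta^2=\omega L^2$ and $C=2A\sigma^*$.*
2. *If $f_i$ is $L_i$-smooth and one index is drawn with probability $p_i\propto L_i$, then it holds with $L=A=\delta=\frac1n\sum_iL_i$ and $C=2A\sigma^*$.*

### 3.2 PL functions

In the first result the parameters $a_t$ and $r_t$ may follow any deterministic schedule.

**Theorem 3.3.** *Let $L>0$, $0<\underline a\le\frac1{12L}$, $n\ge7$ and $\mu=L(L\underline a)^4/600^2$. There are $L$-smooth functions $f_1,\dots,f_n:\mathbb R\to\mathbb R$ with*
$$
f(x)=\tfrac\mu2x^2,\qquad \tfrac14f\le f_i\le\tfrac74f,
$$
*such that the following holds under uniform single-element sampling, for all $\gamma_t\in(0,1/L]$ and $r_t\in[0,\bar r]$.*

1. *Suppose $\underline a\le a_t\le\frac1{12L}$ for all $t$. Let $\eta\in(0,1)$, $x^0\ne0$ and $\eta|x^0|\ge L\bar r/\mu$. With probability at least $1-\eta$,*
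$$
|x^t|\ge\eta\,e^{\mu S_t}|x^0|\quad\text{for all }t .
$$
2. *Suppose $a_t=0$ for all $t$, as in SAM and SGD. Then*
$$
(\mathbb E|x^t|^2)^{1/2}\le e^{-\mu S_t/2}|x^0|+2L\bar r/\mu .
$$

For USAM we have $\bar r=0$, so $\eta$ is arbitrary. It therefore diverges almost surely from every $x^0\ne0$ whenever $\sum_t\gamma_t=\infty$, while SGD with the same steps converges. The radius here is far above the threshold of order $\mu/L^2$ in the PL theorem of Oikonomou & Loizou (2025), so the two results are consistent.

The mechanism is visible in the expansion
$$
f_i'(x+af_i')=f_i'+a f_i''f_i'+\tfrac{a^2}2f_i'''(f_i')^2+\cdots .
$$
Our losses oscillate around the parabola. The term of order $a$ is a derivative, so it cancels over an oscillation. The term of order $a^2$ does not cancel when the oscillation is asymmetric. It leaves a force of order $a^2\sqrt{f}$, which can push the iterate up a slope of the same order. The loss then grows at a rate of order $a^4f$.

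The divergence examples of Dai et al. (2023) and Oikonomou & Loizou (2026) work by overshooting, with a step size too large for the curvature. Theorem 3.3 holds for arbitrarily small steps. Sampling is essential to it, since full-batch USAM with $L\rho<1$ and suitable steps drives the gradient to zero (Khanh et al., 2024; Adly & Le, 2026). Si & Yun (2023) show that normalized SAM can stall at an error determined by $\rho$. Charles & Rush (2022) study non-conservative averages of composed gradient maps in federated learning.

The proof uses only $|a_t|$. Part 1 therefore also applies to a negative radius, that is, to same-sample stochastic extragradient and to first-order MAML.

### 3.3 General non-convex functions

From now on $a$ and $r$ are constant.

**Theorem 3.4.** *Let Assumption 3.1 hold, with $a\le\frac1{12L}$ and $\gamma_t\le\frac1{50L}$. Put*
$$
\Theta_T=a+LQ_T+L^2\delta^2a^4S_T .
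$$
*Then*
$$
\mathbb E\Delta(x^T)\le B_T:=K e^{KA\Theta_T}\big(\Delta(x^0)+C\Theta_T+L^2r^2S_T\big).
$$

The normalized part $r$ does not enter the exponent. By Proposition 3.2, the rate contributed by $a$ is $O(\omega^2L^5a^4)$ for averaging samplings. Under importance sampling it is $O(\bar L^5a^4)$, where $\bar L$ is the mean of the $L_i$.

**Corollary 3.5.** *Under the same conditions,*
$$
\min_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{4\Delta(x^0)}{S_T}+4\Big(L^2a^2+\frac{2LQ_T}{S_T}\Big)(2AB_T+C)+8L^2r^2 .
$$

The proof of Theorem 3.4 tracks the expected perturbed loss minus a multiple of the gradient variance:
$$
V(x)=\mathbb Ef_v\big(x+ag_v(x)\big)-\frac a2\sigma(x)^2-\inf f.\tag{3}
$$

The closest idea we know is due to Mishchenko et al. (2023). They view first-order MAML as SGD on Moreau envelopes with relative gradient error $(La)^2$, and obtain a fourth-order error term under bounded variance. Their estimate has no counterpart of $\delta$. The variance correction in (3) produces this factor, and with it the second power of $\omega$. First-order surrogate losses for USAM appear in Compagnoni et al. (2023).

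Oikonomou & Loizou (2025) also experiment with the schedules $\lambda_t=1/t$ and $\lambda_t=1-1/t$. These differ sharply in the worst case. The first, run from $t=2$, falls under Theorem 3.3 with $\underline a=\rho/2$. For the second, $\sum_t\gamma_ta_t^2<\infty$, so by Lemma A.2 the radius adds only a bounded amount to the exponent.

### 3.4 Beyond Single-Element Sampling: Matching Lower Bounds

**Theorem 3.6.** *Let $\mathcal D$ be symmetric with $\omega>0$, and let $0<a\le\frac1{12L}$ and $r\ge0$. There are nonnegative $L$-smooth functions $f_i:\mathbb R^3\to\mathbb R$ that vanish at the origin and have a PL average, and a point $x^0$ with $f(x^0)>0$, such that*
$$
\mathbb Ef(x^T)\ge\tfrac38\exp\big(c\,\omega^2L^5a^4S_T\big)f(x^0)
$$
*for all $T$ and all step sizes $\gamma_t\le c\,\omega L^3a^4$.*

Up to a constant, this step-size range is the one in which the radius term of $\Theta_T$ dominates the SGD term $LQ_T$. The two theorems therefore answer our question.

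**Corollary 3.7 (Tight growth rate).** *In the setting of Theorem 3.6, fix a constant step size $\gamma\le c\,\omega L^3a^4$. Then*
$$
\sup\ \limsup_{T\to\infty}\frac{\log\mathbb E\Delta(x^T)}{\gamma T}\ \asymp\ \omega^2L^5\rho^4(1-\lambda)^4 .
$$
*The supremum is over all dimensions, starting points and $L$-smooth losses that are bounded below. The implied constants are absolute.*

Fresh batches of size $\tau$ thus reduce the worst-case rate by a factor $\tau^2$, while fixed batches do not reduce its order. We also obtain the largest safe radius for a given horizon.

**Corollary 3.8 (Safe radius).** *In the setting of Theorem 3.6, let $\omega T\ge2500$, $\gamma=1/(L\sqrt{\omega T})$ and $R=\omega^{3/2}(La)^4\sqrt T$. The factor multiplying $\Delta(x^0)$ in Theorem 3.4 is at most $Ke^{KR}$. If $R\ge K$, some problem has $\mathbb E\Delta(x^T)\ge\frac38e^{cR}\Delta(x^0)>0$.*

The transition occurs at $L\rho(1-\lambda)\asymp(\omega^3T)^{-1/8}$. At the same step size, the factor (1) stays bounded only for $L\rho(1-\lambda)^2=O((\omega T)^{-1/2})$.

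## 4 Conclusion

When the gradient noise may grow with the loss, any unnormalized part of the ascent step can cause exponential divergence, and small step sizes do not prevent it. The worst-case rate is quartic in $\rho(1-\lambda)$ and quadratic in $\omega$.

These are worst-case results. The examples use non-convex components and have small constants, and we make no claim about how often the effect occurs in neural network training. We have not determined the exact rate for non-symmetric samplings, or for step sizes at which the SGD term dominates.

## References

- S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.
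- D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 2000.
- Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.
- N. G. Chetaev. *The Stability of Motion*. Pergamon, 1961.
- E. M. Compagnoni, L. Biggio, A. Orvieto, F. N. Proske, H. Kersting and A. Lucchi. An SDE for modeling SAM: Theory and insights. *ICML*, 2023.
- Y. Dai, K. Ahn and S. Sra. The crucial role of normalization in sharpness-aware minimization. *NeurIPS*, 2023.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin and P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.
- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.
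- P. D. Khanh, H.-C. Luong, B. S. Mordukhovich and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. *NeurIPS*, 2024.
- K. Mishchenko, S. Hanzely and P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- D. Oikonomou and N. Loizou. Sharpness-aware minimization: General analysis and improved rates. *ICLR*, 2025.
- D. Oikonomou and N. Loizou. Curvature-scaled sharpness-aware minimization: Convergence beyond smoothness. arXiv:2610.29192, 2026.
- D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.
- R. Szlendak, A. Tyurin and P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*, 2022.

# Supplementary Material

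Appendix A develops the descent estimates, Appendix B treats samplings, and Appendix C proves the main results.

The substitution $(f_i,\gamma_t,a,r)\mapsto(f_i/L,L\gamma_t,La,r)$ leaves the iterates unchanged and turns $(A,C,\delta)$ into $(A/L,C/L^2,\delta/L)$. We therefore take $L=1$ in Appendices A and C.

## A Technical Preliminaries

In this appendix Assumption 3.1 holds, $a\le1/12$, and all step sizes are at most $1/50$.

### A.1 Basic Definitions

Set
$$
y_v(x)=x+ag_v(x),\qquad F(x)=\mathbb Eg_v(y_v(x)),\qquad m(x)^2=\mathbb E\|g_v(x)\|^2 .
$$
Then $m^2=\sigma^2+\|\nabla f\|^2$. Smoothness gives $\|\nabla f\|^2\le2\Delta$ and
$$
\|d_v(x)-g_v(y_v(x))\|\le r,\qquad\|g_v(y_v(x))-g_v(x)\|\le a\|g_v(x)\|.\tag{4}
$$
For a random vector $X$ we write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A.2 Basic Lemmas

**Lemma A.1.** *The field $F$ is $2$-Lipschitz, and $m$ and $\sigma$ are $1$-Lipschitz. Moreover,*
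$$
m\le2(\sigma+\|F\|),\qquad\Delta\le V\le2\Delta+2a\sigma^2 .
$$

*Proof.* Each $g_v\circ y_v$ is $(1+a)$-Lipschitz. The claims on $m$ and $\sigma$ follow from Minkowski's inequality, smoothness and (2). By (4),
$$
m\le\sigma+\|\nabla f\|\le\sigma+\|F\|+am,
$$
which gives the first inequality.

Smoothness gives $|f_v(y_v)-f_v-a\|g_v\|^2|\le\frac{a^2}2\|g_v\|^2$. Hence
$$
0\le\big(a-\tfrac{a^2}2\big)m^2-\tfrac a2\sigma^2\le V-\Delta\le2am^2\le2a\sigma^2+\Delta.\qquad\square
$$

The next estimate is the usual one for biased gradients; compare Ajalloeian & Stich (2020). It concerns one step, so it also applies to varying $a_t$ and $r_t$.

**Lemma A.2.** *For $x^+=x-\gamma d_v(x)$,*
$$
\mathbb E\Delta(x^+)\le\Delta(x)-\frac\gamma4\|\nabla f(x)\|^2+\gamma(a^2+2\gamma)\sigma(x)^2+2\gamma r^2 .
$$

*Proof.* By (4), $\|\mathbb Ed_v-\nabla f\|\le am+r$ and $\|d_v\|_{L^2}\le(1+a)m+r$. Smoothness and Young's inequality give
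$$
\mathbb E\Delta(x^+)\le\Delta-\frac\gamma2\|\nabla f\|^2+\gamma(a^2m^2+r^2)+\gamma^2(2m^2+r^2).
$$
Substitute $m^2=\sigma^2+\|\nabla f\|^2$ and use $a^2+2\gamma\le1/4$. $\square$

The following lemma contains the cancellation behind Theorem 3.4.

**Lemma A.3.** *For all $x,h\in\mathbb R^d$,*
$$
V(x+h)\le V(x)+\langle F(x),h\rangle+\big(a\|F(x)\|+a^2\delta\,m(x)\big)\|h\|+\|h\|^2 .
$$

*Proof.* Let $D_v=g_v(x+h)-g_v(x)$ and $\bar D=\mathbb ED_v$, and write $y_v=y_v(x)$. The vector $y_v(x+h)-y_v=h+aD_v$ has norm at most $(1+a)\|h\|$. By smoothness,
$$
\mathbb Ef_v(y_v(x+h))\le\mathbb Ef_v(y_v)+\langle F(x),h\rangle+a\,\mathbb E\langle g_v(y_v),D_v\rangle+\|h\|^2 .
$$
Expanding the square and using $\mathbb E[D_v-\bar D]=0$ gives
$$
\sigma(x+h)^2\ge\sigma(x)^2+2\,\mathbb E\langle g_v(x),D_v-\bar D\rangle .
$$
Subtract $a/2$ times the second inequality from the first. The terms involving $D_v$ combine into
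$$
a\langle F(x),\bar D\rangle+a\,\mathbb E\big\langle g_v(y_v)-g_v(x),\,D_v-\bar D\big\rangle .
$$
The first term is at most $a\|F(x)\|\|h\|$. By Cauchy–Schwarz, (4) and (2), the second is at most $a\cdot am(x)\cdot\delta\|h\|$. $\square$

The error in Lemma A.3 is linear in $\|h\|$, which is too costly for a single noisy step. We apply it to blocks of steps over which the noise averages out, a classical device in stochastic approximation (see Bertsekas & Tsitsiklis, 2000).

**Lemma A.4.** *Run $k$ steps from a fixed point $x$, with $\Gamma=\sum_{j<k}\gamma_j\in[\frac1{50},\frac1{25}]$ and $Q=\sum_{j<k}\gamma_j^2$. Then*
$$
\mathbb EV(x^k)\le V(x)+K(Q+a^4\delta^2\Gamma)\,\sigma(x)^2+K\Gamma r^2 .
$$

*Proof.* Write $F,\sigma,m$ for the values at $x$. Put $h_j=x^j-x$, $\Gamma_j=\sum_{i<j}\gamma_i$ and
$$
H=\max_{j\le k}\|h_j\|_{L^2},\qquad E=\max_{j\le k}\|h_j+\Gamma_jF\|_{L^2}.
$$
Then $H\le\Gamma\|F\|+E$. Decompose
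$$
d_{v_j}(x^j)=F+\big(F(x^j)-F\big)+\zeta_j+e_j,\qquad\zeta_j=g_{v_j}(y_{v_j}(x^j))-F(x^j),
$$
where $\|e_j\|\le r$ by (4).

The $\zeta_j$ are martingale differences. A variance is at most the second moment about any other point, here $\nabla f(x^j)$. Thus (4) gives
$$
\mathbb E\big[\|\zeta_j\|^2\mid x^j\big]\le\big(\sigma(x^j)+am(x^j)\big)^2,
$$
and Lemma A.1 gives $\|\zeta_j\|_{L^2}\le\sigma+am+2H$. By orthogonality of the $\zeta_j$ and $\sqrt Q\le\Gamma$,
$$
E\le2\Gamma H+\sqrt Q(\sigma+am+2H)+\Gamma r\le4\Gamma H+\sqrt Q(\sigma+am)+\Gamma r .
$$
Inserting the bounds on $H$ and $m$, we obtain
$$
(1-4\Gamma)E\le(4\Gamma+2a)\Gamma\|F\|+(1+2a)\sqrt Q\,\sigma+\Gamma r .
$$
With $N=2\sqrt Q\,\sigma+2\Gamma r$, it follows that
$$
E\le0.4\,\Gamma\|F\|+N,\qquad H\le1.4\,\Gamma\|F\|+N .
$$

Put $b=2a^2\delta\sigma$. By Lemma A.1, $a\|F\|+a^2\delta m\le0.1\|F\|+b$. Lemma A.3 with $h=h_k$ now yields
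$$
\begin{aligned}
\mathbb EV(x^k)-V(x)&\le-\Gamma\|F\|^2+\|F\|E+(0.1\|F\|+b)H+H^2\\
&\le-\tfrac\Gamma3\|F\|^2+2\|F\|(N+\Gamma b)+bN+N^2\\
&\le3(N+\Gamma b)^2/\Gamma+bN+N^2 .
\end{aligned}
$$
Since $\Gamma$ lies between two absolute constants, this is at most $K(N^2+\Gamma b^2)$, which proves the claim. $\square$

## B More on the Samplings

*Proof of Proposition 3.2.* For an averaging sampling, $f_v$ is a convex combination of the $f_i$, so it is $L$-smooth. For any vectors $u_1,\dots,u_n$,
$$
\mathbb E\Big\|\frac1n\sum_i(v_i-1)u_i\Big\|^2\le\frac\omega n\sum_i\|u_i\|^2,
$$
and $\omega$ is the best such constant. The left side is at most $\mathbb E\|\frac1n\sum_iv_iu_i\|^2$, which by Jensen's inequality is at most $\frac1n\sum_i\|u_i\|^2$. So $\omega\le1$.

Taking $u_i=\nabla f_i(x)$ and using $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$ gives (ER). Taking $u_i=\nabla f_i(x)-\nabla f_i(y)$ gives (2).

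In part 2, $f_v=\bar Lf_i/L_i$ is $\bar L$-smooth. Hence $\mathbb E\|g_v\|^2\le2\bar L\,\mathbb E[f_v-\inf f_v]=2\bar L(\Delta+\sigma^*)$. $\square$

The next lemma uses Gaussian sign rounding, as in Nesterov (1998).

**Lemma B.1.** *Let $\mathcal D$ be symmetric with $\omega>0$. There is $\alpha\in[-1,1]^n$ with $\sum_i\alpha_i=0$ such that $\xi=\frac1n\sum_iv_i\alpha_i$ satisfies*
$$
|\xi|\le1,\qquad\mathbb E\xi=0,\qquad\mathbb E\xi^2\ge\frac\omega{2\pi}.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the top eigenspace of $\operatorname{Cov}(v)$. It commutes with a transitive permutation group, so its diagonal is constant. Let $Z\sim\mathcal N(0,\Pi/\Pi_{11})$ and $u=\operatorname{sign}Z$. Each $Z_i$ is standard normal, so
$$
n\sqrt{2/\pi}=\mathbb E\langle u,Z\rangle=\mathbb E\langle\Pi u,Z\rangle\le\sqrt n\,\big(\mathbb E\|\Pi u\|^2\big)^{1/2}.
$$
Some sign vector $u$ therefore has $\|\Pi u\|^2\ge2n/\pi$, and hence $u^\top\operatorname{Cov}(v)u\ge2n^2\omega/\pi$.

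Take $\alpha=(u-\bar u\mathbf 1)/2$, where $\bar u$ is the mean entry of $u$. The variance bound follows from $\operatorname{Cov}(v)\mathbf 1=0$. The other claims hold because $\mathcal D$ is averaging. $\square$

## C Proofs of the main results

### C.1 Proof of Theorem 3.3

**The losses.** Let $\varepsilon=\underline a^2/600$, so that $\mu=\varepsilon^2$. Put
$$
h(\phi)=\tfrac14(\cos\phi+\cos2\phi),\qquad\phi_i(x)=\frac{\log|x|}\varepsilon+\frac{2\pi i}n .
$$
Note that $|h|\le\frac12$, $|h'|\le\frac34$ and $|h'''|\le\frac94$. Define $f_i$ by $f_i(0)=f_i'(0)=0$ and
$$
f_i'(x)=\varepsilon x\big(\varepsilon+h(\phi_i(x))\big).
$$
This derivative is continuous. Away from $0$ we have $|f_i''|=|\varepsilon(\varepsilon+h)+h'|\le1$, so $f_i$ is $1$-smooth.

Since $n\ge7$, averaging a trigonometric polynomial of degree at most $6$ over the $n$ phases gives its mean over a period. In particular $f(x)=\varepsilon^2x^2/2$. For $x>0$ and $k\in\{1,2\}$,
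$$
\Big|\int_0^xu\,e^{\mathrm ik\log u/\varepsilon}\,du\Big|=\frac{x^2}{|2+\mathrm ik/\varepsilon|}\le\frac{\varepsilon x^2}k .
$$
As $f_i$ is even, it follows that $|f_i-f|\le\frac38\varepsilon^2x^2=\frac34f$.

**The mean step.** Fix $x\ne0$ and $a\in[\underline a,\frac1{12}]$. Write $\phi=\phi_i(x)$ and $k_i=\varepsilon+h(\phi)$, so that $|k_i|\le1$. The point $y_i=x+af_i'(x)$ equals $x(1+a\varepsilon k_i)$. The bound $|\log(1+u)-u|\le u^2$ for $|u|\le\frac12$ gives
$$
|\phi_i(y_i)-\phi-ah(\phi)|\le2a\varepsilon .
$$
Since $f_i'(y_i)=\varepsilon x(1+a\varepsilon k_i)(\varepsilon+h(\phi_i(y_i)))$, we obtain
$$
\Big|\frac{f_i'(y_i)}{\varepsilon x}-\varepsilon-h\big(\phi+ah(\phi)\big)\Big|\le3a\varepsilon\le\frac\varepsilon4 .
$$
By Taylor's theorem,
$$
h(\phi+ah)=h+ahh'+\tfrac{a^2}2h^2h''+\mathcal R,\qquad|\mathcal R|\le\tfrac3{64}a^3\le\tfrac{a^2}{256}.
$$
The functions $h$ and $hh'$ have mean zero. From
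$$
(\cos\phi+\cos2\phi)^2=1+\cos\phi+\tfrac12\cos2\phi+\cos3\phi+\tfrac12\cos4\phi,
$$
the mean of $h^2h''$ is $\frac1{64}(-\frac12-1)=-\frac3{128}$. All three functions have degree at most $6$. Therefore
$$
\frac1n\sum_i\frac{f_i'(y_i)}x\le\varepsilon\Big(\frac54\varepsilon-\frac{a^2}{128}\Big)\le-3\mu .\tag{5}
$$

**Part 1.** Suppose also that $|x|\ge\bar r/\mu$. The actual direction $d_i$ differs from $f_i'(y_i)$ by at most $\bar r\le\mu|x|$. By (5) and the formula for $f_i'(y_i)$,
$$
\mathbb E[d_i/x]\le-2\mu,\qquad|d_i/x|\le\varepsilon(1+a\varepsilon)(\varepsilon+\tfrac12)+\varepsilon^2\le0.6\,\varepsilon .
$$
Apply $(1-u)^{-1}\le1+u+2u^2$, valid for $|u|\le\frac12$, with $u=\gamma d_i/x$. For $\gamma\le1$ and $x^+=x-\gamma d_i$,
$$
\mathbb E\,|x/x^+|\le1-2\gamma\mu+0.72\,\gamma^2\mu\le e^{-\gamma\mu}.
$$

Let $T^*$ be the first time that $|x^t|<\bar r/\mu$. The process $e^{\mu S_t}|x^0|/|x^t|$, stopped at $T^*$, is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it stays below $1/\eta$ forever with probability at least $1-\eta$. On this event the stopped iterates exceed $\eta|x^0|\ge\bar r/\mu$ in absolute value. Hence $T^*=\infty$, and the claim follows.

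**Part 2.** Since $|f_i'(x)|\le\varepsilon|x|$,
$$
\mathbb E\big(x-\gamma f_i'(x)\big)^2\le(1-2\gamma\mu+\gamma^2\mu)x^2\le(1-\gamma\mu)x^2 .
$$
When $a=0$ we have $|d_i-f_i'(x)|\le\bar r$. Thus
$$
\|x^{t+1}\|_{L^2}\le(1-\gamma_t\mu/2)\|x^t\|_{L^2}+\gamma_t\bar r .
$$
Subtract $2\bar r/\mu$ from both sides and iterate. $\square$

### C.2 Proof of Theorem 3.4 and Corollary 3.5

Split the steps $0,\dots,T-1$ into consecutive blocks, closing a block as soon as its step sizes sum to at least $1/50$. Each closed block has $\Gamma\le1/25$. The remaining steps sum to less than $1/50$.

Apply Lemma A.4 to each closed block, conditionally on its starting point, and use $\sigma^2\le2AV+C$. With $\vartheta=Q+a^4\delta^2\Gamma$,
$$
\mathbb EV_{\rm end}\le(1+KA\vartheta)\,\mathbb EV_{\rm start}+KC\vartheta+K\Gamma r^2 .
$$
The numbers $\vartheta$ sum to at most $\Theta_T$. Let $T'$ be the end of the last closed block, with $T'=0$ if there is none. Then
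$$
\mathbb E\Delta(x^{T'})\le\mathbb EV(x^{T'})\le e^{KA\Theta_T}\big(V(x^0)+KC\Theta_T+Kr^2S_T\big).
$$
By Lemma A.1 and (ER), $V(x^0)\le2e^{2Aa}\Delta(x^0)+2aC$, and $a\le\Theta_T$.

For the remaining steps use Lemma A.2 and (ER). Their coefficients $\gamma_t(a^2+2\gamma_t)$ sum to at most $a+2Q_T\le2\Theta_T$, so they only change $K$. This proves the theorem.

For the corollary, sum Lemma A.2 over $t<T$, use $\mathbb E\sigma(x^t)^2\le2AB_T+C$, and divide by $S_T/4$. $\square$

### C.3 Proof of Theorem 3.6

Take $\alpha$ and $\xi$ from Lemma B.1, and put $w=\mathbb E\xi^2\in[\frac\omega{2\pi},1]$. We build a valley whose cross-section rotates along its floor.

**The losses.** Write $x=(s,z)\in\mathbb R\times\mathbb R^2$. For a parameter $\varepsilon\in(0,1]$ and $s\neq0$, let
$$
G=\varepsilon|s|,\qquad\phi=\frac{\log|s|}\varepsilon,\qquad e=(\cos\phi,\sin\phi),\qquad e_\perp=(-\sin\phi,\cos\phi),
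$$
and put $p=\langle z,e\rangle/G$ and $q=\langle z,e_\perp\rangle/G$. Fix a smooth cutoff $\chi$ on $\mathbb R^2$ that equals $1$ on the closed unit disc and vanishes outside the disc of radius $2$. Define
$$
P=G^2\chi(p,q)\,pq,\qquad U=G^2\chi(p,q)\,p,
$$
with $P=U=0$ on the plane $s=0$. Both functions are even in $s$ and smooth away from the origin.

For $s>0$ and any smooth compactly supported $\Psi(p,q)$,
$$
\partial_s(G^k\Psi)=G^{k-1}\big[k\varepsilon\Psi+(q-\varepsilon p)\Psi_p-(p+\varepsilon q)\Psi_q\big],
$$
$$
\nabla_z(G^k\Psi)=G^{k-1}(\Psi_pe+\Psi_qe_\perp).
$$
So the gradients of $P$ and $U$ are $O(G)$, and their Hessians are bounded away from the origin, uniformly in $\varepsilon\le1$. Hence there is an absolute $\beta\in(0,1]$ such that $\beta P$ and $\beta U$ are $\frac18$-smooth on $\mathbb R^3$ and at most $G^2/16$ in absolute value.

Now set
$$
\varepsilon=\frac{\beta^3a^2w}6,\qquad\nu=\varepsilon^2,\qquad f=\tfrac14\big(G^2+\|z\|^2\big)+\beta P,\qquad f_i=f+\alpha_i\beta U .
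$$
The $f_i$ average to $f$, and $f_v=f+\xi\beta U$. Each of $f$, $f_i$ and $f_v$ has these properties:

- it is $1$-smooth;
- it is $\frac14$-strongly convex in $z$;
- it vanishes at the origin and is at least $\frac18(G^2+\|z\|^2)$.

For the PL condition, scale $x$ by $\kappa>0$ and rotate $z$ by the angle $\varepsilon^{-1}\log\kappa$. This preserves $(p,q)$ and multiplies $f$ by $\kappa^2$. Differentiating at $\kappa=1$ gives
$$
2f=\big\langle\nabla f,\,(s,\,z+\varepsilon^{-1}Jz)\big\rangle,
$$
where $J$ is rotation by $\pi/2$. The second vector has squared norm at most $16f/\nu$, so $\|\nabla f\|^2\ge\nu f/4$.

**The mean step on the axis.** In the region $s>0$, $\|z\|\le G$, we have $P=\langle z,e\rangle\langle z,e_\perp\rangle$ and $U=G\langle z,e\rangle$. There
$$
\partial_sf_v=\frac\varepsilon2G+\frac\beta G\big(\langle z,e_\perp\rangle^2-\langle z,e\rangle^2\big)+\xi\beta\big(\varepsilon\langle z,e\rangle+\langle z,e_\perp\rangle\big).\tag{6}
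$$
At $x_0=(s,0)$ we get $g_v(x_0)=(\varepsilon G/2,\ \xi\beta Ge)$, so
$$
y_v(x_0)=(s',\ a\xi\beta Ge),\qquad s'=s(1+a\varepsilon^2/2).
$$
This point lies in the same region, and $s'$ does not depend on $\xi$. Thus $\nabla_zf_v(y_v(x_0))$ is $\xi$ times a deterministic vector, and $F_z(x_0)=0$.

Let $G'=\varepsilon s'$ and $\psi=\phi(s')-\phi(s)\in[0,a\varepsilon/2]$. Evaluating (6) at $y_v(x_0)$ gives
$$
\begin{aligned}
F_s(x_0)&=\frac\varepsilon2G'-\beta^3a^2w\,\frac{G^2}{G'}\cos2\psi+\beta^2awG(\varepsilon\cos\psi-\sin\psi)\\
&\le G\Big(2\varepsilon-\frac{\beta^3a^2w}2\Big)=-\nu s .
\end{aligned}
$$
By evenness in $s$, and since $F(0)=0$, we have for all $s\in\mathbb R$
$$
F_z(s,0)=0,\qquad-sF_s(s,0)\ge\nu s^2 .
$$

**The step off the axis.** Let $x=(s,z)$ and $x_0=(s,0)$. The point $y_v(x)$ is within $a\|z\|$ of $y_v(x_0)+(0,z)$. Strong convexity in $z$ and smoothness give the first inequality below. The second holds because $F$ is $2$-Lipschitz.
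$$
\langle z,F_z(x)\rangle\ge\big(\tfrac14-a\big)\|z\|^2\ge\tfrac16\|z\|^2,\qquad-sF_s(x)\ge\nu s^2-2|s|\|z\|.\tag{7}
$$
By (4), $\|d_v(x)\|\le2\|g_v(x_0)\|+2\|z\|+r$. Since $\varepsilon\le w\le1$, we also have $\mathbb E\|g_v(x_0)\|^2\le2w\nu s^2$. Hence
$$
\mathbb E\|d_v(x)\|^2\le24w\nu s^2+12\|z\|^2+3r^2.\tag{8}
$$

**Growth.** Following the instability method of Chetaev (1961), we use the indefinite form
$$
W(x)=s^2-M\|z\|^2,\qquad M=192/\nu .
$$
Let $x^+=x-\gamma d_v(x)$. By (7) and $\|\mathbb Ed_v-F\|\le r$,
$$
\frac{\mathbb EW(x^+)-W(x)}\gamma\ge2\nu s^2+\frac M3\|z\|^2-4|s|\|z\|-2|s|r-2M\|z\|r-M\gamma\,\mathbb E\|d_v\|^2 .
$$
Young's inequality gives
$$
4|s|\|z\|\le\frac\nu4s^2+\frac M{12}\|z\|^2,\qquad2|s|r\le\frac\nu4s^2+\frac M{48}r^2,\qquad2M\|z\|r\le\frac M{12}\|z\|^2+12Mr^2 .
$$
Suppose $\gamma\le\nu/(9216\,w)$. Since $\nu\le w$, this implies $\gamma\le1/144$, and (8) gives
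$$
M\gamma\,\mathbb E\|d_v\|^2\le\frac\nu2s^2+\frac M{12}\|z\|^2+\frac M{48}r^2 .
$$
Combining these bounds with $s^2\ge W$,
$$
\mathbb EW(x^+)\ge(1+\gamma\nu)W(x)-13\gamma Mr^2 .
$$
So $\widetilde W=W-13Mr^2/\nu$ satisfies $\mathbb E\widetilde W(x^+)\ge(1+\gamma\nu)\widetilde W(x)$ for every $x$.

Choose $x^0=(s_0,0)$ with $s_0>100r/\nu$. Then $\widetilde W(x^0)\ge\frac34s_0^2$. The first coordinate $s_T$ of $x^T$ satisfies
$$
\mathbb Es_T^2\ge\mathbb E\widetilde W(x^T)\ge\tfrac34s_0^2\prod_{t<T}(1+\gamma_t\nu)\ge\tfrac34s_0^2e^{\nu S_T/2}.
$$
Since $f\ge\nu s^2/8$ and $f(x^0)=\nu s_0^2/4$, we conclude that
$$
\mathbb Ef(x^T)\ge\tfrac38e^{\nu S_T/2}f(x^0).
$$
Finally, $\nu=\beta^6a^4w^2/36$ and $w\ge\omega/(2\pi)$. Therefore $\nu/2\ge c\,\omega^2a^4$ and $\nu/(9216\,w)\ge c\,\omega a^4$, as required. $\square$

### C.4 Proof of Corollaries 3.7 and 3.8

By Proposition 3.2, a constant step size gives
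$$
A\Theta_T=\omega a+(\omega\gamma+\omega^2a^4)\gamma T .
$$
The remaining factor in $B_T$ is at most linear in $T$.

If $\gamma\le c\,\omega a^4$ with $c\le1$, then $\gamma\le1/50$, and Theorem 3.4 bounds the growth rate by $K\omega^2a^4$. Theorem 3.6 gives the reverse bound. This proves Corollary 3.7.

In Corollary 3.8 we have $\gamma\le1/50$, $\omega\gamma^2T=1$ and $\omega^2a^4\gamma T=R$. Hence $A\Theta_T\le2+R$. Moreover $\gamma=\omega a^4/R$, so Theorem 3.6 applies once $R\ge1/c$. $\square$
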